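\documentclass[11pt, a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[Ultimate periodicity of the Hegselmann-Krause dynamics]{Ultimate periodicity of the Hegselmann-Krause dynamics is undecidable for eventually periodic spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the classical Hegselmann-Krause dynamics, with common confidence bound $1$, for an infinite sequence of agents on a half-line. Hegarty and Wedin proved that agents at unit spacing break up periodically into clusters of equal size, and asked whether the evolution is ultimately periodic for every constant spacing. We show that if the spacings form an eventually periodic sequence instead of a constant one, then the cluster sizes can record the run of an arbitrary computer program. This happens for configurations in which all but an arbitrarily small proportion of the agents start in nearly equal clusters at nearly unit spacing. Consequently there is a fixed block of rational spacings with the following property: no algorithm can decide, given a finite initial segment followed by repetitions of this block, whether the evolution is ultimately periodic. The question for constant spacings is not settled here.
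\end{abstract}

\maketitle

\section{Introduction}

In the Hegselmann-Krause (HK) model \cite{HK}, agent $i$ holds an opinion $x_t(i)\in\mathbb R$ at each time $t=0,1,2,\dots$, and all agents update simultaneously by the rule
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac{1}{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}x_t(j),
\qquad \mathcal N_t(i)=\{j:|x_t(j)-x_t(i)|\le 1\}.
\end{equation}
The rule preserves the order of the agents. The \emph{receptivity graph} joins two agents when their opinions differ by at most $1$, and a \emph{cluster} is a maximal set of agents with the same opinion. A system of $n$ agents freezes into isolated clusters within $O(n^3)$ steps \cite{BBCN,MT}. A quadratic lower bound was given in \cite{WH}, and the cubic bound was recently shown to be sharp \cite{YG}.

Much less is known about which clusters form. A long chain of agents typically breaks up from its ends, so it is natural to study a sequence $x(1)\le x(2)\le\cdots$ tending to infinity. For equal spacings, simulations show finite groups detaching one after another, and Blondel, Hendrickx and Tsitsiklis \cite{BHT} raised the question of whether the resulting clusters have any regularity. Hegarty and Wedin \cite{HW} proved that the configuration $\mathcal E_\infty=(1,2,3,\dots)$ sheds three agents every five steps, and obtained similar results for some other spacings. Following them, we call an evolution \emph{ultimately periodic} if groups keep disconnecting on the left and, from some point on, their sizes and the times between them are constant. They asked whether this holds for every constant spacing $d\in(0,1]$, and suggested that for $d>1/2$ the question might reduce to a finite computation.

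There are good reasons to expect, more generally, that periodic spacings produce periodic clusters. The rule is an averaging, so it tends to erase information. Agents cannot overtake each other, and in the examples of \cite{HW} each agent moves only finitely often. Periodic configurations on the whole line always converge, being equivalent to configurations on a circle \cite{HMW}. Complicated behaviour is known for more general models, such as influence systems \cite{C} and HK agents with unequal confidence bounds \cite{ET}, but there influence need not be mutual.

We show that for eventually periodic spacings this expectation fails, and that no finite computation can decide the matter. To state the result we need some terminology. A \emph{register machine} has a finite set of states and finitely many registers holding non-negative integers. At each step, depending on its state and on which registers are zero, it changes state and adds $-1$, $0$ or $1$ to each register. On input $\ell$ it starts with $\ell$ in the first register and $0$ in the others, and it runs forever. Such machines can simulate any Turing machine \cite{M}. We designate some of the states as \emph{marked}.

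If $\mathbf w,\mathbf v$ are finite words of non-negative rationals and $\mathbf v$ has positive sum, we write $\mathbf w\mathbf v^\infty$ for the configuration whose sequence of gaps $x(i+1)-x(i)$ is $\mathbf w\mathbf v\mathbf v\mathbf v\cdots$. Replacing each agent of $\mathcal E_\infty$ by $W$ coincident agents does not change its evolution. Accordingly, we call a configuration \emph{$\delta$-close to $\mathcal E_\infty$} if, for some $W$, it consists of a sequence of clusters with sizes in $[(1-\delta)W,W]$ and consecutive distances in $(1-\delta,1)$, together with at most $\delta W$ further agents between each two consecutive ones.

\begin{theorem}\label{thm:main}
Fix a register machine and $\delta>0$. There are a word $\mathbf v$ and integers $S>\sigma>0$ and $p\ge3$ with the following property. From any input $\ell$ one can compute a word $\mathbf w$ and an integer $j_0\ge1$ such that $\mathbf w\mathbf v^\infty$ is $\delta$-close to $\mathcal E_\infty$ and evolves under \eqref{eq:update} as follows.
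\par (i) For each $j\ge1$, a group of $S_j$ agents disconnects on the left at time $5j+1$ and is a single cluster from time $5j+2$ on. There are no other disconnections.
\par (ii) If the machine is in a marked state after $q$ steps, then $S_{j_0+qp}=S+\sigma$ and $S_{j_0+qp+1}=S-\sigma$. For all other $j$ we have $S_j=S$.
\end{theorem}

\begin{corollary}\label{cor:main}
There is a word $\mathbf v$ such that the set of words $\mathbf w$ for which $\mathbf w\mathbf v^\infty$ has an ultimately periodic evolution is $\Sigma^0_2$-hard. In particular, neither this set nor its complement is recursively enumerable.
\end{corollary}

\begin{proof}
Take a machine which on input $\ell$ enumerates the $\ell$th recursively enumerable set, and visits a marked state once for each new element. The evolution in Theorem \ref{thm:main} is ultimately periodic exactly when this set is finite, and finiteness is $\Sigma^0_2$-complete \cite{S}.
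\end{proof}

\begin{rem}
If the machine pauses for longer and longer between marked states, the same proof applies to the weaker property that $(S_j)$ is an eventually periodic sequence. Coincident initial opinions are not essential either. All initial distances in our configurations are bounded away from $1$, so spreading each cluster symmetrically over a tiny interval leaves $x_1$ unchanged.
\end{rem}

The proof uses several earlier ideas. From \cite{HW} we take the five-step cycle, the positivity of the update when written in terms of gaps, and the use of geometric bounds on the gaps. Light agents kept just beside a heavy cluster appear in \cite{WH}. Tensions across cuts, and pairs of agents poised at distance close to $1$, are central in \cite{YG}. Register machines were simulated by one-dimensional cellular automata whose cells change a bounded number of times in \cite{GOT,OT}. We borrow from there the idea of storing a register as the delay of a signal, and our gates resemble those of race logic \cite{MSS}. The work lies in realising such gates with the rule \eqref{eq:update} at bounded density, and in protecting them for all time, both from one another and from the disintegration that follows behind them.

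Section \ref{sect:constr} describes the construction. In Section \ref{sect:two} we show that it works on the whole line, where nothing disconnects. Theorem \ref{thm:main} is proven in Section \ref{sect:proof}, and Section \ref{sect:open} lists some questions.

\section{The construction}\label{sect:constr}

We work with agents of positive rational weights, and with weighted averages in \eqref{eq:update}. Only finitely many weights will occur. If $W$ is a common denominator, an agent of weight $w$ stands for $Ww$ coincident ordinary agents.

Here is an outline. Heavy agents, called posts, stand at spacing slightly below $1$, and halfway between each two of them is a column of light agents. Agents in neighbouring columns are at distance very close to $1$, so a change in one edge between them can cause a change in the next. This carries signals to the right. Each change also strains the posts slightly, and we use this second-order effect to let signals interact. The output is recorded by a very light agent which either merges with a post or jumps to the adjacent column.

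\subsection*{A network of delays}
Consider an acyclic directed graph whose vertices are called \emph{gates} and whose arcs are \emph{exciting}, \emph{inhibiting} or \emph{forcing}. Each arc has an integer \emph{time}, which is the firing time of its tail. There are three kinds of gate.
\begin{itemize}
\item A \emph{relay} has one exciting input, with time $\tau_{\rm e}$. It fires at $\tau_{\rm e}+1$.
\item A \emph{switch} has an exciting input with time $\tau_{\rm e}$, one or two inhibiting inputs with earliest time $\tau_{\rm i}$, and a forcing input with time $\tau_{\rm f}\ge\tau_{\rm e}$. It fires at $\tau_{\rm e}+1$ if $\tau_{\rm e}<\tau_{\rm i}$, and at $\tau_{\rm f}+1$ otherwise.
\item A \emph{latch} has one exciting input, one inhibiting input and no outputs. It is \emph{cleared} if $\tau_{\rm e}<\tau_{\rm i}$, and \emph{set} otherwise.
\end{itemize}
It will be important that every arc carries a signal sooner or later. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

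\begin{lemma}\label{lem:net}
For every register machine there is a network made of identical stages $q=0,1,\dots$, each containing $N$ gates, exactly one of them a latch, and the heads of $k\ge N$ arcs, such that the following hold.
\par (i) The gates of stage $q$ are numbered $qN+1,\dots,qN+N$, and each arc $g\to g'$ has $0<g'-g<N$. Inhibiting arcs start at relays, and arcs between stages are exciting.
\par (ii) If the input arcs, which enter stage $0$ and have no tail, are given suitable times in $\{0,\ell\}$, then the latch of stage $q$ is set exactly when the machine with input $\ell$ is in a marked state after $q$ steps.
\par (iii) There are at most $k$ sequences $(\tau_q)$, with $\tau_0\in\{0,\ell\}$ and $0\le\tau_{q+1}-\tau_q\le CN$, such that the time of each arc ending in stage $q$ is within $CN$ of one of the $\tau_q$.
\end{lemma}

\begin{proof}
We arrange a stage in layers, crossed by lines of gates. One line, the \emph{clock}, consists of relays. The \emph{lag} of a line is its time minus that of the clock in the same layer. Inserting an extra relay raises a lag by $1$, and omitting a relay lowers it by $1$. Call a line \emph{true} if its lag is $0$ and \emph{false} if its lag is positive.

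Each register has a line whose lag is its content, so this line is true exactly when the register is zero. The state is coded by the truth values of some further lines, with the initial state coded as all true. A last line, the \emph{sweeper}, starts with lag $\ell$ and passes three extra relays at the beginning of each stage. In stage $q$ its lag is then $\ell+3q+3$, which exceeds every register by at least $3$.

A switch which is excited by the clock and forced by the sweeper computes the NOR of its inhibiting inputs. Its output has either lag $0$ or the lag of the sweeper. With such switches we compute the next state, two control lines for each register, and a line which is true when the present state is marked. This last line inhibits the latch, and the clock excites it.

Next, take a switch which is excited by a register line, forced by the same line through one extra relay, and inhibited by a control line. It adds $1$ to the lag if the control is true and $0$ otherwise. Two such switches and one omitted relay add $-1$, $0$ or $1$ as required.

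Pad the stage with layers of relays at both ends and between layers of switches, and number the gates in topological order, beginning with the first layer and ending with the last. This gives (i) and (ii). For (iii), take the times at which the clock, the sweeper and the register lines enter stage $q$.
\end{proof}

\subsection*{The agents}
We choose parameters in the following order: a large multiple $\Lambda$ of $12$, then a large integer $K$, then $H=1000K$ and $U=(k+1)H$, and finally a small rational $\eps>0$. The notations $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$. They may depend on the machine, $\Lambda$ and $K$, but are uniform in space, time and $\ell$. Put
\[
\bar y=1-\eps/20,\qquad R=\eps^{-1/4},
\]
and choose an integer $n_*\equiv10\pmod{12}$ with $n_*\ge 2\ell+4R$. The \emph{site} of gate $g$ is $n_*+g\Lambda$.

For each $n\in\mathbb Z$ there is a \emph{post} $p_n$ of weight $1$, followed by \emph{column} $n$, which has $2k+1$ agents of total weight $\eps U$. From left to right these occupy \emph{rows} $1,\dots,2k+1$. Row $2r$ is called \emph{track} $r$, and the agents in odd rows are \emph{spacers}. \emph{Bond} $n$ of a track is the pair of its agents in columns $n$ and $n+1$.

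Give each of the $k$ arcs ending in a stage its own track, in the same way for all stages, with the inhibiting arcs on the highest tracks. An arc from site $m$ to site $m'$ is represented by a \emph{wire}, consisting of the bonds $m,\dots,M$ of its track. Here $M=m'-1$ if the arc is inhibiting, and $M=m'$ otherwise. Bond $m$ is the \emph{receiver} and bond $M$ the \emph{transmitter}. The wire of an input arc with time $\tau$ begins at bond $n_*-2\tau$ and has no receiver. Different wires on one track are at least $\Lambda$ apart.

The agent of track $r$ in column $n$ has weight $\eps u_{n,r}$. We drop $r$ when discussing a single track. Let $u_n=5k$ for $n\equiv2\pmod4$ and $u_n=1$ otherwise, except that at each transmitter $u_{M+1}$ is raised so that
\begin{equation}\label{eq:strength}
u_Mu_{M+1}=K,\quad 10K,\quad 100K
\end{equation}
for exciting, inhibiting and forcing arcs respectively. Let $\eta_n=0.1$, except that $\eta_{m-1}=0.8$ at each receiver $m$ and $\eta_{M+2}=1.1$ at each transmitter $M$. Put
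\begin{equation}\label{eq:h}
h_{n,r}=(-1)^n\eta_{n,r}+
\begin{cases}
U-4(k+1-r),& n\equiv0\pmod 4,\\
rH+4(k+1-r),& n\equiv2\pmod 4,\\
(U+rH)/2,& n\text{ odd}.
\end{cases}
\end{equation}
For each $r$, mark the subinterval of $[0,U]$ of length $u_{n,r}$ which ends at $h_{n,r}$ if $n$ is even, and begins at $h_{n,r}$ if $n$ is odd. These intervals are disjoint and leave $k+1$ intervals of positive length. The latter lengths, multiplied by $\eps$, are the weights of the spacers of column $n$, in order. For later use we note that
\begin{equation}\label{eq:thin}
\text{if $4\mid n$, the agents of column $n$ outside row $1$ weigh at most $(4k+1)\eps$ in total.}
\end{equation}

Finally, at the site $m$ of a latch we split off from $p_m$ an agent $c_m$ of weight $3K\eps^2/5$, placed immediately to its left. We also split off from $p_{m+1}$ an agent $c'_m$ of weight $3\eps/20$, placed immediately to its right.

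\subsection*{The intended graphs}
An \emph{admissible} graph has the following edges. Consecutive posts are adjacent. Column $n$ is a clique and is adjacent to $p_n$ and $p_{n+1}$. Row $i$ of column $n$ is adjacent to row $i'$ of column $n+1$ if $i'<i$, and not if $i'>i$. For $i'=i$ they are adjacent exactly when $n$ is odd, except that any bond may be \emph{flipped}, which reverses this rule.

A latch is in one of three states. If it is \emph{cleared}, then $c_m$ has the same neighbourhood as $p_m$, and $c'_m$ the same as $p_{m+1}$. (Neighbourhoods always include the agent itself.) If it is \emph{armed}, the edge $c_mc'_m$ is missing. If it is \emph{set}, the edge $c_mp_{m+1}$ is missing as well. Since $m$ is even, in the set state $c_m$ has the same neighbourhood as the top spacer of column $m-1$, and $c'_m$ the same as $p_{m+1}$. In every admissible graph the neighbourhoods are intervals of agents, with non-decreasing endpoints.

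In $G_{-1}$ all latches are armed, and a bond is flipped exactly when it lies on no wire. The graph $G_t$ is obtained from $G_{t-1}$ by performing the \emph{events} scheduled for time $t$:
\begin{itemize}
\item bond $n$ of a wire whose arc has time $\tau$ flips at time $n-n_*+2\tau$;
\item a latch at site $m$ is cleared at time $m-n_*+2\tau_{\rm e}+2$ or set at time $m-n_*+2\tau_{\rm i}+1$, according to its outcome in the network.
\end{itemize}
The \emph{place} of an event is $n$ or $m$ respectively. Its \emph{strength} $\omega$ is $u_nu_{n+1}$ for a flip and $K$ for a latch event. Events at transmitters and latches are \emph{loud}. There are at most four of them per site, and all other events have strength at most $5k$.

For each sequence in Lemma \ref{lem:net}(iii), define a \emph{front} $f$ by $f(qN\Lambda+2\tau_q)=n_*+qN\Lambda$ and linear interpolation, with slope $1$ before the first of these points. For large $\Lambda$ all slopes lie in $[0.9,1]$, and
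\begin{equation}\label{eq:front}
\text{each event at time $s$ has place within $\Lambda$ of $f(s)$, for one of at most $k$ fronts $f$.}
\end{equation}
In particular, this place is at least $0.9s+3R$.

\subsection*{First-order behaviour}
For an agent $a$ of column $n$, let $\eps\xi(a)$ be the weight of its neighbours in column $n+1$ minus the weight of its neighbours in column $n-1$. We call $\xi(a)$ its \emph{level}. Suppose that the nearby posts have spacing $\bar y+o(\eps)$ and that the nearby columns lie within $o(1)$ of the midpoints. Averaging then takes $a$ to the old midpoint of $p_n$ and $p_{n+1}$, plus $\eps\xi(a)/2+o(\eps)$. The new distance from $a$ to an agent $b$ of column $n+1$ is therefore
\begin{equation}\label{eq:first}
1+\tfrac{\eps}{2}\,D(a,b)+o(\eps),\qquad\text{where}\quad D(a,b)=\xi(b)-\xi(a)-0.1 .
\end{equation}
This holds whatever the edges between neighbouring columns may be.

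\begin{lemma}\label{lem:levels}
Compute the levels in $G_t$, $t\ge-1$, and let $a,b$ lie in columns $n,n+1$.
\par (i) If $ab$ is an unflipped receiver, then $D(a,b)=0$. Otherwise $|D(a,b)|\ge0.3$, and $D(a,b)<0$ exactly when $ab$ is an edge of $G_{t+1}$.
\par (ii) If $n\equiv1\pmod4$ and bonds $n-1,n,n+1$ are flipped on all tracks, then $|D(a,b)|>5k+1$.
\par (iii) All levels in odd columns exceed $H/2$.
\end{lemma}

\begin{proof}
Fix a track $r$, and let $\phi_n\in\{0,1\}$ indicate whether its bond $n$ is flipped. By construction, its agent in column $n$ has level
\begin{align*}
\xi_n&=h_{n-1}+h_{n+1}-U+(-1)^n(\phi_{n-1}u_{n-1}+\phi_nu_{n+1})\\
&=rH+(-1)^n(\phi_{n-1}u_{n-1}+\phi_nu_{n+1}-\eta_{n-1}-\eta_{n+1}).
\end{align*}
So for bond $n$ we have $D=-(-1)^nV_n$, where
\begin{align*}
V_n&=\phi_{n-1}u_{n-1}+\phi_n(u_n+u_{n+1})+\phi_{n+1}u_{n+2}-\mu_n,\\
\mu_n&=\eta_{n-1}+\eta_n+\eta_{n+1}+\eta_{n+2}-0.1(-1)^n .
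\end{align*}
Thus $V_n>0$ is the sign corresponding to a flipped bond. Normally $\mu_n\in\{0.3,0.5\}$. It is larger by $0.7$ for $m-3\le n\le m$ at a receiver $m$, and larger by $1$ for $M\le n\le M+3$ at a transmitter $M$.

A flipped bond has $V_n\ge2-1.5=0.5$. An unflipped receiver has $V_m=u_{m-1}-1=0$. For any other unflipped bond, $V_n$ equals $\phi_{n-1}u_{n-1}$ minus $0.3$ or $0.5$; at a transmitter this uses $u_{M+2}=1$. So $V_n$ is positive exactly when bond $n-1$ is flipped, in agreement with the schedule. This proves (i) for bonds. In the situation of (ii), $V_n\ge5k+3-1.5$.

Now consider the spacers, and put $\rho_n=(1-\phi_{n-1})u_{n-1}+(1-\phi_n)u_{n+1}$. For even $n$, the spacer just above track $r$ has level $\xi_n+\rho_n$, and row $1$ has level $-U$. For odd $n$, the spacer just below track $r$ has level $\xi_n-\rho_n$, and the top row has level $U$. The numbers $\xi_n$ and $\xi_n+(-1)^n\rho_n$ are within $H/5$ of $rH$, which gives (iii).

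Levels are non-decreasing along a column, so it remains to check pairs whose rows differ by at most one. By the above, two spacers in the same row have $|D|>H/2$, with the correct sign. So do two of the four pairs formed by an agent of bond $n$ and a spacer in an adjacent row. The other two pairs have
\[
D=-(-1)^n(V_n+\rho_n)\quad\text{and}\quad D=-(-1)^n(V_n+\rho_{n+1}),
\]
and are edges exactly when $n$ is even. If $\phi_n=1$, both brackets are at least $V_n\ge0.5$. If $\phi_n=0$, then $\rho_n,\rho_{n+1}\ge1$ and $V_n\ge-0.5$. This completes (i) and (ii).
\end{proof}

The lemma leaves undecided the unflipped receivers, as well as the pairs $c_mp_{m+1}$ and $c_mc'_m$ of armed latches. We call all these pairs \emph{sensors}. Their behaviour is determined at order $\eps^2$.

\section{The evolution on the whole line}\label{sect:two}

Given an admissible graph, the \emph{nominal position} of $p_n$ is $n$, and that of column $n$ is $n+\frac12$. That of $c'_m$ is $m+1$, and that of $c_m$ is $m$, or $m-\frac12$ if the latch is set. Up to translation, a vector $x$ indexed by the agents is described by its \emph{coordinates}. These are the post gaps $y(n)=x(p_{n+1})-x(p_n)$ and the \emph{offsets} $\theta(a)$ of the other agents from the post or midpoint at their nominal position. We call $x$ \emph{tame} if it is non-decreasing, $|y(n)-1|\le\eps$ for all $n$, and $|\theta(a)|\le U\eps$ for all $a$.

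We write $\osc_n x$ for the oscillation of $x$ over the agents with nominal position within $2$ of $n$. The weight of $a$ is $w(a)$, and $A_G$ is the operator of weighted averaging over neighbourhoods in $G$.

\begin{lemma}\label{lem:equil}
For each admissible $G$ there is a vector $X^G$ with $A_GX^G=X^G$ and the following properties.
\par (i) We have $y(n)=\bar y+O(\eps^2)$, and $\theta(a)=\eps\xi(a)/2+O(\eps^2)$ for column agents. At an armed latch, $\theta(c_m)=-w(c'_m)/3+O(\eps^2)$ and $\theta(c'_m)=w(c_m)/3+O(\eps^3)$.
\par (ii) Up to $O(\eps^3)$, each coordinate is a quadratic polynomial in $\eps$ with rational coefficients, determined by the graph and weights within distance $C$.
\par (iii) Let $G'$ arise from $G$ by one event of place $m$ and strength $\omega$, and let $\Delta=X^{G'}-X^G$. Disregarding the two agents of the flipped bond, or $c_m$ in the case of a latch event,
\begin{equation}\label{eq:static}
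\osc_n\Delta\le C\eps^2\omega\,2^{-|n-m|}.
\end{equation}
\par (iv) Suppose the event flips a bond $ab$, with $a$ on the left. Put $\chi=1$ if the edge is added and $\chi=-1$ if it is removed. Then $\theta(a)$ and $\theta(b)$ change by $\chi w(b)/2$ and $-\chi w(a)/2$, up to $O(\eps^2)$. Up to $O(\eps^3)$, the only other changes are that $y(m)$ and $y(m+1)$ change by $-\chi\eps^2\omega/2$, and that the offset of each other column agent $e$ changes by $\chi\eps^2\omega(\mathbf 1_{e\sim a}-\mathbf 1_{e\sim b})/4$.
\end{lemma}

\begin{proof}
For each agent $a$ other than a post, impose the equation
\begin{equation}\label{eq:balance}
\sum_{b\sim a}w(b)(X(b)-X(a))=0 .
\end{equation}
The \emph{tension} across a cut is the sum of $w(a)w(b)(X(b)-X(a))$ over the edges $ab$ with $a$ to its left and $b$ to its right. Require the tension immediately to the left of each column to be $\Phi=\bar y+\eps U/2$. Between two consecutive such cuts there is exactly one post, so \eqref{eq:balance} then holds for posts as well. Away from latches, the equations read
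\begin{gather}
2\theta(a)=\sum_{b\sim a,\ b\text{ not a post}}w(b)(X(b)-X(a)),\label{eq:off}\\
y(n)+\sum_{a\in\text{col. }n}w(a)\Big(\frac{y(n)}2+\theta(a)\Big)
+\sum_{\substack{a\in\text{col. }n-1,\ b\in\text{col. }n\\ a\sim b}}w(a)w(b)(X(b)-X(a))=\Phi.\label{eq:tension}
\end{gather}
At an armed latch, subtracting the equations of $c_m$ and $p_m$ shows that $\theta(c_m)$ equals $-w(c'_m)(X(c'_m)-X(p_m))$ divided by the weight $3+O(\eps)$ of the neighbourhood of $c_m$. The symmetric formula holds for $c'_m$.

This is a linear system of finite range for the coordinates. At $\eps=0$ it is triangular, with a bounded inverse of finite range, and in general it differs from that system by $O(\eps)$ in the operator norm on $l^\infty$. So it is solved by a Neumann series, which gives (i) and (ii). The series also shows that an error of size $z$ in the equations near $m$ changes the coordinates near $n$ by at most $Cz\,2^{-|n-m|}$.

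For (iv), equation \eqref{eq:off} gives first the changes at $a$ and $b$, and then those at the other column agents. In \eqref{eq:tension} with $n=m$, the term $w(a)\theta(a)$ grows by $\chi\eps^2\omega/2$. With $n=m+1$, the term $w(b)\theta(b)$ falls by the same amount, while the last sum grows by $\chi\eps^2\omega$. All other contributions, including those due to latches, are $O(\eps^3)$. This proves (iv), and (iii) for flips. For a latch event, delete $c_m$ and its own equation from the system. It enters the remaining equations only near $m$, through terms of size at most $CK\eps^2$, and (iii) follows.
\end{proof}

By Lemmas \ref{lem:levels} and \ref{lem:equil}, every sensor has length $1+O(\eps^2)$ in $X^{G_{-1}}$. We now adjust the weights slightly. Adding $\kappa\eps$ to $\eta_{m-1}$ lengthens the receiver $m$ by $\kappa\eps^2/2+O(\eps^3)$. Transferring weight $\kappa\eps^2$ from $p_{m+1}$ to $c'_m$ lengthens both sensors of a latch by $\kappa\eps^2/3+O(\eps^3)$. By the first-order formulas, neither adjustment affects any other sensor at order $\eps^2$. We can therefore choose rational numbers $\kappa=O(1)$, the same in every stage, so that in $X^{G_{-1}}$, up to $O(\eps^3)$,
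\begin{equation}\label{eq:tuned}
\text{receivers and pairs $c_mc'_m$ have length }1+\tfrac{K\eps^2}{10},\qquad
\text{pairs $c_mp_{m+1}$ have length }1-\tfrac{K\eps^2}{10}.
\end{equation}
The levels change only by $O(\eps)$, which does not affect \eqref{eq:first}.

Let $\tilde x_0$ be obtained by truncating the coordinates of $X^{G_{-1}}$ after order $\eps^2$. It is rational. It is also tame, because agents with equal neighbourhoods coincide, and Lemma \ref{lem:equil}(i) puts all others in the correct order.

\begin{proposition}\label{prop:two}
Let $\tilde x_t$ be the HK evolution of $\tilde x_0$. For every $t\ge0$, the receptivity graph of $\tilde x_t$ is $G_t$, and no distance between two agents is within $\eps^2$ of $1$. Moreover $\tilde x_t$ is tame, with the nominal positions of $G_{t-1}$, and its post gaps are $\bar y+O(\eps^2)$.
\end{proposition}

Write $A_t=A_{G_t}$. We shall \emph{define} $\tilde x_{t+1}=A_t\tilde x_t$ and prove the assertions by induction. This shows in particular that $\tilde x_t$ is the HK evolution. The difficulty is that the disturbance caused by an event dies out only diffusively, and there are infinitely many events. We control their sum by a random walk.

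A \emph{gap} $\gamma$ is a pair $a<a'$ of consecutive agents, and $\nabla v(\gamma)=v(a')-v(a)$. The \emph{location} of a gap is the mean of the nominal positions of its two agents.

\begin{lemma}\label{lem:walk}
Suppose that $\tilde x_t$ is tame, and let $v$ be any vector.
\par (i) The vector $\tilde x_{t+1}$ is non-decreasing, and $|\nabla A_tv(\gamma)|\le C\,(\osc_nv)\,\nabla\tilde x_{t+1}(\gamma)$ for a gap $\gamma$ with location $n$.
\par (ii) There is a Markov kernel $Q_t$ from the non-zero gaps of $\tilde x_{t+1}$ to those of $\tilde x_t$ such that, for any function $\psi\ge0$ on gaps, $|\nabla v|\le\psi\,\nabla\tilde x_t$ implies $|\nabla A_tv|\le(Q_t\psi)\,\nabla\tilde x_{t+1}$. A step of $Q_t$ changes the location by at most $2$, and the mean change lies in $[-0.45,0.45]$.
\end{lemma}

\begin{proof}
Let $\pi,\pi'$ be the probability measures over which the agents $a<a'$ of $\gamma$ average. Summation by parts gives $\nabla A_tv(\gamma)=\sum_{\gamma'}F(\gamma')\nabla v(\gamma')$, where $F(\gamma')$ is the mass of $\pi'-\pi$ to the right of $\gamma'$. Since neighbourhoods are intervals with non-decreasing endpoints, $F\ge0$. If $\pi=\pi'$, there is nothing to prove. Otherwise, as we see below, $\nabla\tilde x_{t+1}(\gamma)>0$, and we put
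\[
Q_t(\gamma,\gamma')=F(\gamma')\nabla\tilde x_t(\gamma')/\nabla\tilde x_{t+1}(\gamma).
\]
This is a Markov kernel with steps at most $2$, and the implication in (ii) holds.

Regard $\pi,\pi'$ as measures on the line by means of $\tilde x_t$, with the origin at the point corresponding to the location of $\gamma$. Up to $O(\eps)$, the mean step is the mean of the midpoint of $\gamma'$, which is
\begin{equation}\label{eq:mean}
\int z^2\,d(\pi'-\pi)\Big/\ 2\int z\,d(\pi'-\pi).
\end{equation}
Each of $\pi,\pi'$ is close to the uniform measure on two or three points at unit spacing, so its variance is $\frac14$ or $\frac23$, up to $O(\eps)$.

If the new nominal positions of $a,a'$ differ, then $\nabla\tilde x_{t+1}(\gamma)=\frac12+O(\eps)$. This gives (i), and \eqref{eq:mean} equals $\pm\frac5{12}+O(\eps)$.

If they agree, then $\pi'=(1-\alpha)\pi_0+\alpha\pi_+$ and $\pi=(1-\beta)\pi_0+\beta\pi_-$. Here $\pi_0$ lives on the common neighbours and has mean $O(\eps)$, while $\pi_\pm$ lives within $O(\eps)$ of $\pm1$. So $\nabla\tilde x_{t+1}(\gamma)=(\alpha+\beta)(1+O(\eps))$, whereas $|\nabla A_tv(\gamma)|\le(\alpha+\beta)\osc_nv$. This gives (i), and \eqref{eq:mean} is at most $\frac12(1-\frac14)+O(\eps)$ in absolute value.
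\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
The case $t=0$ follows from Lemmas \ref{lem:levels} and \ref{lem:equil} and from \eqref{eq:tuned}. Assume the assertions at all times before $t$. Perform simultaneous events one at a time, and let $\Delta_E$ be the change of equilibrium caused by the event $E$, which has time $s_E$, place $m_E$ and strength $\omega_E$. Since $A_sX^{G_s}=X^{G_s}$,
\begin{equation}\label{eq:duhamel}
\tilde x_t=X^{G_{-1}}+\sum_{E:\,s_E<t}\big(\Delta_E-T_E(t)\big)+A_{t-1}\cdots A_0\big(\tilde x_0-X^{G_{-1}}\big),
\end{equation}
where $T_E(t)=A_{t-1}\cdots A_{s_E}\Delta_E$. We estimate the contributions of these terms to the length of a \emph{test pair}, meaning a sensor of $G_{t-1}$ or two consecutive posts. By Lemma \ref{lem:walk}, the last term contributes $O(\eps^3)$. Put $J=\Lambda/4$, and let $P$ denote averaging over three consecutive integers.

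\medskip\noindent{\sc Step 1: One event.} The agents disregarded in \eqref{eq:static} have weight times displacement at most $C\eps^2\omega_E$. So $T_E(s_E+1)$ satisfies \eqref{eq:static} with no exceptions. Since averaging has range $1$, it follows that
\begin{equation}\label{eq:young}
\osc_nT_E(s_E+j)\le C\eps^2\omega_E\min\{1,2^{J-|n-m_E|}\},\qquad 1\le j\le J.
\end{equation}
In each of these steps after the first, up to $O(\eps^3)$, the post gaps of $T_E$ are transformed by $P$, and the other agents take averages of posts. We have $\|P^j\|_{l^1\to l^\infty}\le Cj^{-1/2}$. Together with \eqref{eq:young} and Lemma \ref{lem:walk}(i), this gives
\begin{equation}\label{eq:aged}
|\nabla T_E(s_E+J)(\gamma)|\le C\eps^2\omega_E\,\Lambda^{-1/2}e^{-|n-m_E|/\Lambda}\,\nabla\tilde x_{s_E+J}(\gamma)
\end{equation}
for a gap $\gamma$ with location $n$.

\medskip\noindent{\sc Step 2: The old events.} Call $E$ \emph{old} if $s_E+J\le t$. Start at a non-zero gap $\gamma$ of $\tilde x_t$, run the chain $Q_{t-1},Q_{t-2},\dots$ backwards in time, and let $Z_s$ be its location at time $s$. By \eqref{eq:aged} and Lemma \ref{lem:walk}(ii),
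\[
\sum_{E\text{ old}}\frac{|\nabla T_E(t)(\gamma)|}{\nabla\tilde x_t(\gamma)}
\le C\eps^2\Lambda^{-1/2}\ \mathbb E\sum_{E\text{ old}}\omega_E\,e^{-|Z_{s_E+J}-m_E|/\Lambda}.
\]
Assign each event to a front $f$ as in \eqref{eq:front}. The exponential is at most $Ce^{-|Z_s-f(s)|/\Lambda}$ for each of the $J$ times $s\in(s_E,s_E+J]$. The events of one front in any $J$ consecutive times lie in an interval of length $C\Lambda$, so their total strength is at most $C(k^2\Lambda+K)$. Hence the last sum is at most
\[
\frac{C(k^2\Lambda+K)}{\Lambda}\sum_f\sum_{s=1}^{t}e^{-|Z_s-f(s)|/\Lambda}.
\]
As $s$ decreases, $Z_s-f(s)$ has increments bounded by $3$, with conditional mean at least $0.9-0.45$. Apply to it the function $z\mapsto\int_0^ze^{-|u|/\Lambda}du$, which is bounded by $\Lambda$. For large $\Lambda$, the result increases in conditional mean by at least $0.4\,e^{-|Z_s-f(s)|/\Lambda}$ at each step. So the sum over $s$ has expectation at most $5\Lambda$. The terms $T_E(t)$ of old events therefore contribute at most $C\eps^2k\Lambda^{-1/2}(k^2\Lambda+K)$ to a test pair.

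\medskip\noindent{\sc Step 3: The total noise.} There remain all the terms $\Delta_E$, and the terms $T_E(t)$ of events which are not old. No agent of a test pair is among those disregarded in \eqref{eq:static}. By \eqref{eq:static} and \eqref{eq:young}, the events which are not loud contribute at most $C\eps^2k^2\Lambda$. The loud events contribute at most $C\eps^2K$, and those at distance at least $\Lambda-1$ contribute at most $C\eps^2K2^{-\Lambda/2}$.

In particular, the post gaps of $\tilde x_t$ are $\bar y+O(\eps^2)$, uniformly in $t$. Posts move by $O(\eps^2)$ in one step, so the offset of a column agent is $\eps\xi(a)/2+O(\eps^2)$, where $|\xi(a)|\le U$. The agents of an armed latch have offsets at most $\eps$, and those of other latches have merged with a post or a spacer. Thus $\tilde x_t$ is tame.

Now consider a sensor. Set aside the events of the transmitters ending at its own site, except that their terms $T_E(t)$ are counted in Step 2 if they are old. Everything else changes its length by at most
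\begin{equation}\label{eq:noise}
C\eps^2\big(k\Lambda^{-1/2}(k^2\Lambda+K)+k^2\Lambda+K2^{-\Lambda/2}\big)+O(\eps^3)<\frac{K\eps^2}{40},
\end{equation}
provided that first $\Lambda$ and then $K$ were chosen large enough.

\medskip\noindent{\sc Step 4: The signal.} Let $E$ be one of the events set aside, with strength $\omega$ and age $j=t-s_E$. Its sign $\chi$ is $-1$ for an inhibiting arc and $1$ otherwise. The first averaging leaves $\Delta_E$ unchanged at agents whose neighbourhoods have not changed. So for $j=1$ the contribution of $E$ is zero, and the post gaps of $T_E(s_E+1)$ are those of $\Delta_E$, up to $O(\eps^3)$.

For $2\le j<J$, Lemma \ref{lem:equil}(iv) and the description of $T_E$ in Step 1 show that $E$ contributes $-\chi\eps^2\omega\varrho+O(\eps^3)$. Here, with $v=\mathbf 1_{\{-1\}}+2\cdot\mathbf 1_{\{0\}}+\mathbf 1_{\{1\}}$,
\[
\varrho=\begin{cases}
\frac14\big(3-(P^{j-2}v)(0)\big)&\text{for a receiver, if }\chi=1,\\[2pt]
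\frac14\big(2-(P^{j-2}v)(1)\big)&\text{for a receiver, if }\chi=-1,\\[2pt]
\frac12\big(1-(P^{j-1}\mathbf 1_{\{0,1\}})(0)\big)&\text{for a latch.}
\end{cases}
\]
In the first line, the $3$ consists of $2$ from the post gaps and $1$ from the offsets. In the second line each supplies $1$; this is where we use that the inhibiting wire lies on a higher track than the receiver. If $E$ is old, the same formulas apply without the terms involving $P$. We have $P^iv\le2$ and $(P^iv)(1)\le\frac43$ for $i\ge0$, and $P^i\mathbf 1_{\{0,1\}}\le\frac23$ for $i\ge1$. So in all cases
\[
\tfrac16\le\varrho\le\tfrac34 .
\]

\medskip\noindent{\sc Step 5: The graph.} By the schedule, a sensor at site $m$ begins to feel an exciting, inhibiting or forcing input at time
\[
m-n_*+2\tau_{\rm e}+2,\qquad m-n_*+2\tau_{\rm i}+1,\qquad m-n_*+2\tau_{\rm f}+2
\]
respectively. Write the length of a receiver as $1+K\eps^2z$. By \eqref{eq:strength}, \eqref{eq:tuned}, \eqref{eq:noise} and Step 4:
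\begin{itemize}
\item if no input is felt, then $z\ge\frac1{10}-\frac1{30}>0$;
\item if only the exciting input is felt, then $z\le\frac1{10}-\frac16+\frac1{30}<0$;
\item if an inhibiting input is felt but the forcing input is not, then $z\ge\frac1{10}+\frac{10}6-\frac34-\frac1{30}>0$;
\item if the forcing input is felt, then $z\le\frac1{10}+15-\frac{100}6+\frac1{30}<0$.
\end{itemize}
So a receiver becomes an edge exactly at its scheduled time. In the same way, a latch stays armed until it feels an input. It then gains the edge $c_mc'_m$ if this input is exciting, and loses the edge $c_mp_{m+1}$ if it is inhibiting. One step later, $c_m$ and $c'_m$ have merged for good with the agents whose neighbourhoods they share.

All other pairs in neighbouring columns are settled by \eqref{eq:first} and Lemma \ref{lem:levels}. The remaining pairs at nominal distance $1$ have length at most $\bar y+O(\eps^2)$, and pairs at other nominal distances are far from the threshold. Hence the receptivity graph of $\tilde x_t$ is $G_t$, with the stated margin.
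\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sect:proof}

Let $x_0$ be obtained from $\tilde x_0$ by deleting all agents to the left of $p_1$. Let $x_t$ be its HK evolution, with post gaps $y_t(n)$. By Lemma \ref{lem:equil}(ii), $x_0$ has the form $\mathbf w\mathbf v^\infty$, where $\mathbf v$ describes one stage and does not depend on $\ell$, and $\mathbf w$ is computable from $\ell$. For small $\eps$ it is $\delta$-close to $\mathcal E_\infty$.

The left end will advance at speed $0.6$. Just ahead of it we lose control of the edges between columns, and we must show that this disorder cannot run along the tracks and reach the computation. This is the purpose of \eqref{eq:thin}: once all signals have passed, every fourth column acts as a barrier.

We first recall the five-step cycle of \cite[Section 2]{HW}. Suppose that the receptivity graph of a half-infinite sequence of equal agents is a path. Then its gaps are transformed by a matrix $B$ which agrees with $P$ on the positive indices, except that $B(1,1)=\frac16$. If the edge $\{1,3\}$ is added, the matrix $B'$ has first row zero, second row $(\frac1{12},\frac16,\frac14)$, third row $(\frac14,\frac12,\frac5{12},\frac13)$, and agrees with $P$ in the other rows. The vectors $Y_s=B^s\mathbf 1$ for $s\le4$ and $Y_5=B'Y_4$ are, to four decimal places,
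\begin{align*}
Y_1&=(0.5,\,1,\dots), & Y_2&=(0.4167,\,0.8333,\,1,\dots),\\
Y_3&=(0.3472,\,0.75,\,0.9444,\,1,\dots), & Y_4&=(0.3079,\,0.6806,\,0.8981,\,0.9815,\,1,\dots),
\end{align*}
and $Y_5=(0,\,0.3636,\,1.1186,\,0.9599,\,0.9938,\,1,\dots)$.

Write $t=5j+s$ with $0\le s\le4$, and call this \emph{step $s$ of cycle $j$}. Within a cycle we refer to post, column or post gap number $3j+i$ by its \emph{relative index} $i$. For a position $n$ at time $t$, put $\zeta=n-0.6t$. Let $F_t$ be the least multiple of $4$ which is at least $0.6t+R$, and let
\[
\beta(\zeta)=\eps^{7/4}\max\{3R-\zeta,\,R\}.
\]
In the range that concerns us, $\eps^{3/2}\le\beta(\zeta)\le4\eps^{3/2}$.

\begin{proposition}\label{prop:half}
There are absolute constants $C_0,\lambda>0$ such that the following hold for all $t=5j+s$.
\par (a) For $n\ge3j+1$, we have $-8^{2-\zeta}-\beta(\zeta)\le y_t(n)-\bar y\le\beta(\zeta)$.
\par (b) If $s=0$, then $1-y_t(3j+i)\le0.06\cdot4^{1-i}$ for $1\le i\le16$.
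\par (c) In relative indices, column $i$ is adjacent to no posts except $i$ and $i+1$ if $i\ge3$, and also if $s=0$ and $i\ge1$. It is not adjacent to post $i+2$ if $i\ge s$.
\par (d) From column $F_t+1$ onwards, the receptivity graph agrees with $G_t$. The agent in row $1$ of column $F_t$ has no neighbour in column $F_t+1$.
\par (e) On gaps whose location has $\zeta\ge R+10$, we have $|\nabla(x_t-\tilde x_t)|\le C_0e^{-\lambda(\zeta-R)}\nabla\tilde x_t$.
\end{proposition}

\begin{proof}
All five statements hold at $t=0$. Assume them up to time $t=5j+s$. We prove them at $t+1$, which we call step $s+1$ of the same cycle. By the remark after \eqref{eq:front}, all events in the region $\zeta\le2R+10$ are over. So in $G_t$ all bonds there are flipped, and by (d) at earlier times the agents of the latches there have merged as intended.

\medskip\noindent{\sc The posts.} By (a), consecutive posts of positive relative index are adjacent at steps $0,\dots,s$. By (a) and (b), their gaps at step $0$ lie in $[0.94,1]$. Wherever the light agents are, they change the update of a post by only $O(\eps)$. Now $B$ and $B'$ are non-negative, and
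\[
0.94\,(Y_3(1)+Y_3(2))>1>Y_4(1)+Y_4(2),
\]
while all other sums of two consecutive entries of $Y_0,\dots,Y_4$ exceed $1.2$. So the graph on the posts is a path up to step $3$, and it acquires just the edge $\{1,3\}$ at step $4$. Up to $O(\eps)$, the post gaps are therefore transformed by $B,B,B,B,B'$, and at each step $s'\le s+1$ they lie between $0.94\,Y_{s'}$ and $Y_{s'}$.

\medskip\noindent{\sc Proof of (c).} A column $i$ which sees only the posts $i,i+1$ moves to their old midpoint, up to $O(\eps)$. Suppose that post $i-1$, respectively $i+2$, averages over itself and the two adjacent posts. In terms of the old gaps, its new distance from the column is then
\begin{equation}\label{eq:col}
\tfrac13y(i-2)+\tfrac23y(i-1)+\tfrac12y(i),\qquad\text{respectively}\qquad
\tfrac12y(i)+\tfrac23y(i+1)+\tfrac13y(i+2),
\end{equation}
up to $O(\eps)$. The first expression exceeds $1$ for $i\ge3$ and $s\le3$, the worst case being $0.94\cdot1.087$. It also exceeds $1$ for $i\ge5$ and $s=4$. At step $5$, column $4$ cannot see post $3$, since post $4$ does not. The second expression exceeds $1.3$ if $i\ge3$ or $i\ge s+1$. The only case left is column $2$ when $s=1$. It may see post $1$ as well, but this only moves it further from post $4$.

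\medskip\noindent{\sc Proof of (e).} By (d), the agents concerned are updated by $A_t$ in both evolutions. For $\zeta\le R+13$, apply Lemma \ref{lem:walk}(i) to $x_t-\tilde x_t$, whose local oscillation is at most $C$. For larger $\zeta$, apply Lemma \ref{lem:walk}(ii). A step $Z$ of $Q_t$ satisfies $\mathbb Ee^{-\lambda Z}\le1+0.45\lambda+C\lambda^2\le e^{0.6\lambda}$ for small $\lambda$, so the bound is reproduced.

\medskip\noindent{\sc Proof of (a).} For $\zeta\ge2R-3$ this follows from (e) and Proposition \ref{prop:two}. For relative indices $i\le s+1$ we have $\zeta\le2$, so the lower bound is trivial. The upper bound holds because $Y_{s+1}(i)<0.994$, except for $Y_5(3)$, which does not belong to the next cycle.

For the remaining gaps, (c) shows that both posts see exactly their two neighbouring posts and columns. It also shows that these columns are within $O(\eps)$ of the midpoints at time $t-1$. The posts weigh $1+O(\eps^2)$ and the columns $\eps U+O(\eps^2)$. Hence, with $y_{-1}=y_0$,
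\[
y_{t+1}(n)=\frac{3}{3+2\eps U}\,(Py_t)(n)+\frac{2\eps U}{3+2\eps U}\cdot\frac{y_{t-1}(n-1)+2y_{t-1}(n)+y_{t-1}(n+1)}4+O(\eps^2).
\]
The main term is an average of gaps which satisfy (a). This averaging does not increase $8^{2-\zeta}$, because $\frac13(8+1+\frac18)<8^{0.6}$ and $\frac14(8+2+\frac18)<8^{1.2}$. It decreases $\beta$, which is linear here, by at least $0.6\eps^{7/4}$. This absorbs the error $O(\eps^2)$.

\medskip\noindent{\sc Proof of (b).} Let $s=4$. For $9\le i\le16$, use (a) and the inequality $8^{2-i}<0.06\cdot4^{1-i}$. For $i\le8$, the new gap $i$ is given, up to $O(\eps)$, by row $i+3$ of $B'B^4$. This row involves only the first $16$ gaps and is dominated by the same row of $P^5$. Since $1-Y_5(i+3)\le0.041\cdot4^{1-i}$, the new gap falls short of $1$ by at most
\[
\big(0.041+0.06\cdot(7/4)^5\cdot4^{-3}\big)4^{1-i}+O(\eps)<0.06\cdot4^{1-i}.
\]

\medskip\noindent{\sc Proof of (d).} For $\zeta\ge2R$, (e) shows that nearby agents have the same distances as in $\tilde x_{t+1}$, up to $o(\eps^2)$. So Proposition \ref{prop:two} applies.

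Put $F=F_t$. Between column $F-1$ and $\zeta=2R+10$, the post gaps are $\bar y+o(\eps)$ by (a), and the columns are within $o(1)$ of the midpoints. So only edges between neighbouring columns are in question, and \eqref{eq:first} is valid. From column $F+2$ onwards the levels are those of $G_t$, and Lemma \ref{lem:levels}(i) gives the edges of $G_{t+1}$.

In column $F+1$, no agent sees row $1$ of column $F$, either in $x_t$ or in $G_t$. By \eqref{eq:thin}, the levels in column $F+1$ therefore differ from those of $G_t$ by at most $4k+1$. By Lemma \ref{lem:levels}(ii), this is too little to alter any edge between columns $F+1$ and $F+2$. Finally, row $1$ of column $F$ has level at most $0$, whatever it sees on its left, while all levels in column $F+1$ exceed $H/2-4k-1$. So it gains no neighbour there.

This proves (d) at time $t+1$ with $F$ in place of $F_{t+1}$. That statement implies the one with $F+4$, and $F_{t+1}\in\{F,F+4\}$.
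\end{proof}

\emph{Proof of Theorem \ref{thm:main}.} We follow the first three posts and columns of cycle $j$ for two more steps. We use relative indices, write $y_s$ for the post gaps at step $s$, and suppress errors $O(\eps)$.

At step $5$, posts $3$ and $4$ are no longer adjacent, but column $3$ still connects them. Indeed, by (c) its distances to them are
\[
\tfrac14\big(y_4(1)+2y_4(2)+y_4(3)\big)<0.65\qquad\text{and}\qquad\tfrac16y_4(3)+\tfrac13y_4(4)<0.48 .
\]
It may also see posts $1$ and $2$, but it does not see post $5$. At step $6$, therefore, column $3$ lies no further right than the old midpoint of posts $3$ and $4$, while post $4$ has moved to the old midpoint of posts $4$ and $5$. The distance between them is at least $\frac12(y_5(3)+y_5(4))$.

By (b), $y_5(4)\ge0.94$. Also by (b), the gaps at step $0$ on which $y_5(3)$ depends are at least $0.985$, except that the first may be smaller by a further $0.045$. Its coefficient in $y_5(3)$ is at most $\frac12$, because the entries of $B'$ are at most $\frac12$ and the column sums of $B$ are at most $1$. So
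\[
y_5(3)\ge0.985\cdot1.118-0.0225>1.07,\qquad \tfrac12(y_5(3)+y_5(4))>1.005 .
\]
Hence posts and columns $1,2,3$ disconnect at step $6$. Their diameter is then at most $\frac23Y_5(2)+\frac12Y_5(3)<0.81$, so they form a single cluster at step $7$. By (a) there are no other disconnections. This proves (i).

In absolute indices, the $j$th cluster consists of the posts and columns $3j-2,\,3j-1,\,3j$, together with the latch agents that have merged with them. Its weight is $3+3\eps U$ unless it is affected by a set latch. A latch has site $m\equiv1\pmod3$. If it is set, then $c_m$ leaves $p_m$ for column $m-1$, so weight $3K\eps^2/5$ passes from cluster $(m+2)/3$ to cluster $(m-1)/3$. By Lemma \ref{lem:net}(ii), part (ii) holds with
\[
S=(3+3\eps U)W,\qquad\sigma=\tfrac35K\eps^2W,\qquad p=N\Lambda/3,\qquad j_0=(m_0-1)/3,
\]
where $m_0$ is the site of the latch in stage $0$. \qed

\section{Some remaining questions}\label{sect:open}

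Theorem \ref{thm:main} does not answer the question of \cite{HW} for constant spacings. It does show that a positive answer cannot come from a principle valid for all eventually periodic spacings, even among evolutions with bounded cluster sizes and regular disconnections. Our initial segment $\mathbf w$ supplies the input, but it also gives the computation a head start over the left end, and we do not know whether this is needed.

\begin{question}
Is there a purely periodic configuration $\mathbf v^\infty$ whose sequence of cluster sizes is not eventually periodic? Is it decidable, given $\mathbf v$, whether this happens?
\end{question}

In our examples the computation changes the cluster sizes only slightly, and the left end advances at the same rate as for $\mathcal E_\infty$.

\begin{question}
For eventually periodic spacings, must the cluster sizes be bounded? If the number of disconnected agents grows at an asymptotically constant rate, must that rate be a computable number?
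\end{question}

\begin{thebibliography}{BBCN}

\bibitem[BBCN]{BBCN} A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, \emph{On the convergence of the Hegselmann-Krause system}, Proc. 4th Innovations in Theoretical Computer Science (2013), 61--66.

\bibitem[BHT]{BHT} V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis, \emph{On Krause's multi-agent consensus model with state-dependent connectivity}, IEEE Trans. Automat. Control \textbf{54} (2009), 2586--2597.

\bibitem[C]{C} B. Chazelle, \emph{Diffusive influence systems}, SIAM J. Comput. \textbf{44} (2015), 1403--1442.

\bibitem[ET]{ET} S. R. Etesami and B. Touri, \emph{Heterogeneous Hegselmann-Krause dynamics need not converge}, arXiv:2610.20783.

\bibitem[GOT]{GOT} E. Goles, N. Ollinger and G. Theyssier, \emph{Introducing freezing cellular automata}, Exploratory papers of AUTOMATA 2015.

\bibitem[HK]{HK} R. Hegselmann and U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, J. Artificial Societies and Social Simulation \textbf{5} (2002), no. 3.

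\bibitem[HMW]{HMW} P. Hegarty, A. Martinsson and E. Wedin, \emph{The Hegselmann-Krause dynamics on the circle converge}, arXiv:1410.7330.

\bibitem[HW]{HW} P. Hegarty and E. Wedin, \emph{The Hegselmann-Krause dynamics for equally spaced agents}, J. Difference Equ. Appl. \textbf{22} (2016), 1621--1645. We refer to the version arXiv:1406.0819.

\bibitem[M]{M} M. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem[MSS]{MSS} A. Madhavan, T. Sherwood and D. Strukov, \emph{Race logic: a hardware acceleration for dynamic programming algorithms}, Proc. 41st International Symposium on Computer Architecture (2014).

\bibitem[MT]{MT} S. Mohajer and B. Touri, \emph{On convergence rate of scalar Hegselmann-Krause dynamics}, arXiv:1211.4189.

\bibitem[OT]{OT} N. Ollinger and G. Theyssier, \emph{Freezing, bounded-change and convergent cellular automata}, arXiv:1908.06751.

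\bibitem[S]{S} R. I. Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.

\bibitem[WH]{WH} E. Wedin and P. Hegarty, \emph{A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics}, Discrete Comput. Geom. \textbf{53} (2015), 478--486.

\bibitem[YG]{YG} Q. Ye and A. Goel, \emph{A Hegselmann-Krause chain with cubic freezing time}, arXiv:2612.23998.

\end{thebibliography}

\end{document}
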